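# Prediction-Powered Adaptive Inference for Every Donsker Class: Necessary and Sufficient Conditions in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts of adaptive experiments often need quantiles, distribution functions or whole coefficient curves, and they may hold unlabeled contexts and AI predictions alongside a small labeled log. The Prediction-Powered Adaptive Inference (PPAI) theorem of Sargent et al. (2026a) does not cover such targets. It requires a finite-dimensional, twice differentiable score with fourth moments, a convergent policy, and a constant lower bound on the sampling probabilities. We prove asymptotic normality for nonsmooth Z-functionals with values in a Banach space, under the score conditions of the classical i.i.d. theory. The lower bounds on the sampling probabilities need only have a divergent sum, and the policy need only be stable on average. These conditions are sharp. For a constant lower bound, continuous rewards and a rich function class with a square-integrable envelope, the weighted empirical process has a tight Gaussian limit if and only if the class is Donsker and the policy is stable. We also give a calibrated estimator that needs no assumption on the AI model and, with fine enough strata, has covariance no larger than that of PPAI at any tuning weight. A bootstrap provides asymptotically exact confidence bands.

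## 1. Introduction

Contextual bandits assign treatments, recommendations and lessons according to the outcomes observed so far. The questions asked afterwards often go beyond averages. A clinician may need the lower tail of a treatment's outcome distribution, and a platform may want to know how a covariate acts at each quantile of the reward. Such targets have discontinuous scores, and many are functions rather than vectors.

Labels for any one action can be scarce, especially when exploration decays. Sargent et al. (2026a) supplement them with unlabeled contexts and a pretrained predictor. Their Theorem 3.7, which we call the PPAI theorem, proves asymptotic normality of the resulting estimator. Its proof differentiates the score twice and repeatedly uses a constant bound on the inverse propensities.

For i.i.d. data, differentiability of the score is unnecessary. It suffices that the population equation is smooth and that the scores form a Donsker class and are continuous in mean square. This raises the question we answer here: *does every Z-functional covered by the classical i.i.d. theory admit Gaussian inference from a bandit log, and what exactly must the policy satisfy?*

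Our starting point is that a suitably weighted bandit log is the conditional expectation of a non-adaptive random subsample. Convexity then transfers i.i.d. maximal inequalities to every policy, with no entropy calculation.

Our **contributions** are the following.

1. (**Theory**) We prove asymptotic normality for nonsmooth and infinite-dimensional targets (Theorem 3.5), with the PPAI theorem as a special case. The underlying functional central limit theorem holds for every Donsker class and allows sampling probabilities as small as $1/t$ (Theorem 3.6).
2. (**Method and Efficiency**) One set of nonnegative calibrated weights serves all targets. With fine enough strata, it improves on every PPAI tuning weight in the covariance order (Corollary 3.7). Confidence bands require no Jacobian or density estimate (Theorem C.1).
3. (**Necessity**) We prove a converse for each of the conditions on exploration, the policy and the function class (Theorem 3.8).

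### 1.1. Related Work

**Prediction-Powered Inference.** Angelopoulos et al. (2023; 2024) introduced prediction-powered estimation and its tuning for i.i.d. data. Sargent et al. (2026a), the closest earlier work, extend it to bandits. Sargent et al. (2026b) let the policy depend on the unlabeled sample by placing both samples in one martingale array, a device we borrow. Our calibration is a form of post-stratification (Deville & Särndal, 1992), which Fisch et al. (2024) brought to prediction-powered inference in a stratified version. Saegusa & Wellner (2013) prove Donsker theorems for calibrated weights under non-adaptive two-phase sampling.

**Inference in Adaptive Experiments.** Guo & Xu (2026) treat smooth finite-dimensional scores and allow decaying exploration when the scaled inverse propensities converge. Averaged stability conditions appear for treatment effects in Sengupta et al. (2025). Variance stabilization avoids policy convergence for policy values (Hadad et al., 2021; Bibaut et al., 2021a) and smooth M-estimators (Leiner et al., 2025). Leiner et al. (2026) study functionals of nonparametric M-estimands. Kluger & Bates (2026) allow nonsmooth losses under multiwave sampling and point out that existing bandit Z-estimation theorems exclude quantiles.

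**Uniform Results for Dependent Data.** Martingale functional limit theorems and maximal inequalities are available under entropy conditions (Nishiyama, 2000; Bibaut et al., 2021b; Zhan et al., 2021). Such conditions are sufficient but not necessary for the Donsker property. Waudby-Smith et al. (2024) give conservative time-uniform bands for off-policy distribution functions. We know of no earlier bandit theorem covering all Donsker classes, or of a matching converse.

Weighting rounds by their exploration floor follows Zhan et al. (2021). Rejection sampling of bandit logs is used by Li et al. (2011) and Dudík et al. (2012), and averaging out rejection coins goes back to Casella & Robert (1996). We use these coins only in proofs.

### 1.2. PPAI Background

Let $g_\theta$ be a score with $\mathbb E g_{\theta^*}(X,Y(a))=0$. Let $f$ predict the reward of action $a$, and put $g^f_\theta(x)=g_\theta(x,f(x))$. PPAI solves, up to $o_p(T^{-1/2})$,

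$$
\frac{\lambda_T}{N}\sum_{j=1}^N g^f_\theta(\tilde X_j)+\frac1T\sum_{t=1}^T\frac{1\{A_t=a\}}{\pi_t(X_t)}\big\{g_\theta(X_t,Y_t)-\lambda_Tg^f_\theta(X_t)\big\}=0. \tag{1}
$$

Suppose that $\pi_t\ge\pi_{\min}>0$, $\pi_t$ converges in probability to $\bar\pi$, $\lambda_T\to_p\bar\lambda$, and $T/N\to r_0$. Under its smoothness and moment conditions, the PPAI theorem gives $\sqrt T(\hat\theta-\theta^*)$ a normal limit with covariance

$$
J^{-1}\Big\{r_0\bar\lambda^2\operatorname{Cov}(g^f_{\theta^*})+\mathbb E\big[(g_{\theta^*}-\bar\lambda g^f_{\theta^*})^{\otimes2}/\bar\pi\big]-\bar\lambda^2(\mathbb Eg^f_{\theta^*})^{\otimes2}\Big\}J^{-\top}, \tag{2}
$$

where $J=\mathbb E\nabla g_{\theta^*}$.

## 2. Problem Setting

Fix an action $a$ and write $Z_t=(X_t,Y_t(a))$, with law $P$ and context marginal $P_X$. The unlabeled contexts $\tilde X_1,\tilde X_2,\dots$ are i.i.d. from $P_X$, and the first $N=N_T$ are used at horizon $T$. Let $(\mathcal H_t)$ be a filtration such that $\mathcal H_0$ contains the unlabeled contexts and $(Z_t,A_t)$ is $\mathcal H_t$-measurable. In round $t$:

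1. The pair $Z_t\sim P$ is drawn independently of $\mathcal H_{t-1}$, and $X_t$ is shown.
2. An action is drawn with $\Pr(A_t=a\mid\mathcal H_{t-1},Z_t)=\pi_t(X_t)$. The function $\pi_t$ is determined by $\mathcal H_{t-1}$, and the value $\pi_t(X_t)$ is logged.
3. If $A_t=a$, the reward $Y_t(a)\in\mathbb R$ is shown.

Step 2 includes unconfoundedness and lets the policy use the unlabeled data. The analyst knows constants $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, called floors, with $\pi_t(x)\ge\epsilon_t$ for all $x$. Their limit $\epsilon_\infty$ may be zero. Define

$$
n=\sum_{t=1}^T\epsilon_t,\qquad w_t=\frac{\epsilon_t1\{A_t=a\}}{\pi_t(X_t)},\qquad P_Th=\frac1n\sum_{t=1}^Tw_th(Z_t),\qquad \mathbb G_T=\sqrt n(P_T-P).
$$

With a constant floor, $P_T$ is the usual inverse-propensity average. In general $0\le w_t\le1$, and

$$
\mathbb E[w_t\mid\mathcal H_{t-1},Z_t]=\epsilon_t,\qquad \mathbb E[w_t^2\mid\mathcal H_{t-1},Z_t]=\frac{\epsilon_t^2}{\pi_t(X_t)}\le\epsilon_t. \tag{3}
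$$

We write $Ph=\int h\,dP$ and $\|S\|_{\mathcal F}=\sup_{h\in\mathcal F}|Sh|$. A class $\mathcal F\subset L_2(P)$ with a finite envelope and bounded means is *Donsker* if the empirical process of an i.i.d. sample from $P$ has a tight Gaussian limit in $\ell^\infty(\mathcal F)$. Suprema are assumed measurable. Weak convergence ($\rightsquigarrow$) and statements about estimators are in the outer sense of van der Vaart & Wellner (1996), cited as VW.

### 2.1. Warm-Up: The Reward Distribution Function

Let $F$ be the distribution function of $Y(a)$. Its uniform estimation error is a supremum of dependent sums. The following comparison removes the dependence.

**Proposition 2.1** (Comparison). *Let $\delta_t\sim\mathrm{Bernoulli}(\epsilon_t)$ be independent of each other and of $Z_{1:T}$. For every policy and every measurable $\Phi\ge0$ that is convex in its first argument,*

$$
\mathbb E\,\Phi(w_{1:T},Z_{1:T})\le\mathbb E\,\Phi(\delta_{1:T},Z_{1:T}).
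$$

*Equality holds for the policy $\pi_t\equiv\epsilon_t$.*

*Proof.* Take i.i.d. uniform variables $V_t$ on $[0,1]$, independent of the experiment, and set $\delta_t=1\{V_t\le w_t\}$. Given $\mathcal H_{t-1}$ and $V_{1:t-1}$, the pair $Z_t$ has law $P$. Given $Z_t$ as well, (3) shows that $\delta_t=1$ with probability $\epsilon_t$. Thus $(\delta_{1:T},Z_{1:T})$ has the stated law. Since $\mathbb E[\delta_{1:T}\mid\mathcal H_T]=w_{1:T}$, Jensen's inequality gives the bound. If $\pi_t\equiv\epsilon_t$, then $\delta_t=w_t$ almost surely. ∎

Apply this with $\Phi(u,Z)=\sup_y|\sum_tu_t(1\{Y_t(a)\le y\}-F(y))|^2$. Given $\delta$, the sum has $K=\sum_t\delta_t$ i.i.d. terms. Massart's (1990) inequality gives $\Pr(\Phi>Kv\mid\delta)\le2e^{-2v}$, so $\mathbb E[\Phi\mid\delta]\le K$. Therefore, for every policy and horizon,

$$
\mathbb E\sup_y\Big|\frac1n\sum_{t=1}^Tw_t\big(1\{Y_t(a)\le y\}-F(y)\big)\Big|^2\le\frac1n .
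$$

The total exploration $n$ thus acts as the sample size.

## 3. Our Method under General Score Classes

Let $\Theta$ be a subset of a Banach space $\mathbb B$. Let $g_{\theta,i}$ be real-valued scores indexed by an arbitrary set $\mathcal I$. The target $\theta^*$ is a zero of

$$
G(\theta)=(Pg_{\theta,i})_{i\in\mathcal I}\in\ell^\infty(\mathcal I).
$$

Write $\tilde Q_T$ for the empirical measure of the $N$ unlabeled contexts, and $Q_T$ for that of all $N+T$ contexts. We study two estimating functions. The first is

$$
G_T^{\rm PP}(\theta)=P_Tg_\theta+\lambda_T(\tilde Q_T-P_T)g^f_\theta ,
$$

which is the left side of (1) when the floor is constant.

The second uses the predictions to form strata. Let $\mathcal C_T$ be nonrandom finite measurable partitions of the context space, each refining the previous one. Typical cells are bins of $f(x)$ crossed with bins of covariates. Define

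$$
P_T^{\rm cal}h=\sum_{C\in\mathcal C_T}\frac{Q_T1_C+\tau_T}{P_T1_C+\tau_T}\,P_T(1_Ch),\qquad G_T^{\rm cal}(\theta)=P_T^{\rm cal}g_\theta ,
$$

where the constants $\tau_T>0$ satisfy

$$
|\mathcal C_T|\,\tau_T\to0,\qquad n\tau_T^4\to\infty. \tag{4}
$$

For example, take $\tau_T=n^{-1/5}$ and $O(n^{1/6})$ cells. The weights are nonnegative and do not depend on the target, so convex losses remain convex.

Let $\mathcal S$ be the $\sigma$-field generated by all the partitions, and put $\Pi h=\mathbb E[h(Z)\mid\mathcal S]$. If the context $\sigma$-field is countably generated, the partitions can be chosen so that $\mathcal S=\sigma(X)$.

Our conditions on the policy involve the averaged inverse propensity

$$
\rho_T(x)=\frac1n\sum_{t=1}^T\frac{\epsilon_t^2}{\pi_t(x)}\in[\epsilon_\infty,1].
$$

**Assumption 3.1** (Stability). There is a nonrandom function $\rho$ such that $\int_B\rho_T\,dP_X\to_p\int_B\rho\,dP_X$ for every measurable set $B$.

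**Assumption 3.2** (Divergent exploration). $\sum_{t\ge1}\epsilon_t=\infty$.

Stability involves averages over both time and contexts. It holds, for instance, for a policy that alternates forever between two fixed rules above a constant floor. Assumption 3.2 allows floors of order $1/t$ or $1/(t\log t)$.

The conditions on the score are the usual i.i.d. ones (VW, Section 3.3).

**Assumption 3.3** (Identification). The point $\theta^*$ is interior to $\Theta$, and $\inf_{\|\theta-\theta^*\|>\eta}\|G(\theta)\|>0$ for every $\eta>0$. The map $G$ is Fréchet differentiable at $\theta^*$, and its derivative $J:\mathbb B\to\ell^\infty(\mathcal I)$ is a bounded bijection.

**Assumption 3.4** (Donsker scores). The class $\{g_{\theta,i}:\theta\in\Theta,i\in\mathcal I\}$ is Donsker, and $\sup_iP(g_{\theta,i}-g_{\theta^*,i})^2\to0$ as $\theta\to\theta^*$.

We call $\hat\theta\in\Theta$ an *approximate root* of $G_T$ if $\|G_T(\hat\theta)\|=o_p(n^{-1/2})$. Under Assumption 3.1, put

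$$
\Gamma(h)=P(\rho h^2)-\epsilon_\infty(Ph)^2.
$$

**Theorem 3.5** (Asymptotic Normality). *Let Assumptions 3.2–3.4 hold, and consider either case:*

*(a) $G_T=G_T^{\rm PP}$, where $\lambda_T\to_p\bar\lambda\in\mathbb R$, $n/N\to r<\infty$, and Assumption 3.4 also holds for $g^f$.*

*(b) $G_T=G_T^{\rm cal}$, where (4) holds and $n/(N+T)\to s$. Here $N=0$ is allowed.*

*For every policy, approximate roots exist, and each one satisfies*

$$
\sqrt n(\hat\theta-\theta^*)=-J^{-1}\sqrt n\,G_T(\theta^*)+o_p(1)=O_p(1). \tag{5}
$$

*If Assumption 3.1 also holds, then*

$$
\sqrt n(\hat\theta-\theta^*)\rightsquigarrow J^{-1}\mathbb Z\quad\text{in }\mathbb B,
$$

*where $\mathbb Z$ is a tight centered Gaussian element of $\ell^\infty(\mathcal I)$. For finite combinations $h=\sum_ic_ig_{\theta^*,i}$ and $h^f=\bar\lambda\sum_ic_ig^f_{\theta^*,i}$, the variance of $\sum_ic_i\mathbb Z_i$ in the two cases is*

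$$
v_{\rm PP}=\Gamma(h-h^f)+r\operatorname{Var}(h^f),\qquad v_{\rm cal}=P\big[\rho(h-\Pi h)^2\big]+s\operatorname{Var}(\Pi h).
$$

Appendix C turns case (b) into confidence bands.

The PPAI theorem is case (a) with $\epsilon_t\equiv\pi_{\min}$ and finite $\mathcal I$. Its policy convergence gives Assumption 3.1 with $\rho=\pi_{\min}/\bar\pi$, by bounded convergence. Its gradient envelope, which its proof uses at both true and predicted labels, makes the scores Lipschitz on a ball with a square-integrable constant. This gives Assumption 3.4 (van der Vaart, 1998, Example 19.7) and, by dominated convergence, differentiability of $G$. Dividing $v_{\rm PP}$ by $n/T=\pi_{\min}$ yields the middle factor of (2).

The same lemmas give a functional limit theorem.

**Theorem 3.6** (Functional Central Limit Theorem). *Under Assumptions 3.1 and 3.2, for every Donsker class $\mathcal F$, the process $\mathbb G_T$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $P(\rho hh')-\epsilon_\infty Ph\,Ph'$.*

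We next compare the two estimators.

**Corollary 3.7** (Calibration Dominates Tuning). *In case (a), suppose that Assumption 3.1 holds and that $\rho$ and all $g^f_{\theta^*,i}$ are $\mathcal S$-measurable. Then, for every $\bar\lambda$ and every finite combination,*

$$
v_{\rm PP}-v_{\rm cal}=P\big[(\rho-\epsilon_\infty)(\Pi h-h^f)^2\big]+(\epsilon_\infty+r)\operatorname{Var}\Big(h^f-\frac{\epsilon_\infty}{\epsilon_\infty+r}\Pi h\Big)\ge0 .
$$

*The last term is read as zero if $\epsilon_\infty+r=0$.*

The measurability condition is automatic when $\mathcal S=\sigma(X)$. In finite dimensions, the calibrated covariance is then below (2) in the positive semidefinite order, including at the trace-optimal tuning weight. Case (b) also needs no regularity of $g^f$. This matters for quantile scores, where discrete predictions can make $g^f$ discontinuous in mean square.

Finally, we turn to necessity. Call a set of functions *rich* if its closed linear span in $L_2(P)$ contains every $h$ with $\mathbb E[h(Z)\mid X]=0$.

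**Theorem 3.8** (Necessity).

*(i) If Assumption 3.2 fails, then under the policy $\pi_t\equiv\epsilon_t$ no estimator of the mean of a Bernoulli reward is consistent.*

*(ii) Let Assumption 3.2 hold, and let the law of $Y(a)$ given $X$ be almost surely atomless. If $\mathbb G_T$ has a Gaussian limit on a rich class, then Assumption 3.1 holds. The same conclusion holds in case (b) of Theorem 3.5 if $\{g_{\theta^*,i}\}$ is rich and $\sqrt n(\hat\theta-\theta^*)$ has a Gaussian limit.*

*(iii) Let the floor be constant, and let $\mathcal F$ have a square-integrable envelope. If $\mathbb G_T$ has a tight Gaussian limit in $\ell^\infty(\mathcal F)$ under even one policy, then $\mathcal F$ is Donsker.*

Under the side conditions of (ii) and (iii), we obtain, for each individual policy,

$$
\mathbb G_T\text{ has a tight Gaussian limit on }\mathcal F\iff\mathcal F\text{ is Donsker and the policy is stable}.
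$$

For Euclidean contexts, the joint distribution function is a target with rich scores, namely $g_{\theta,z}=1\{Z\le z\}-\theta(z)$ with $\|\theta\|_\infty\le2$. With conditionally atomless rewards, its calibrated estimator is therefore asymptotically Gaussian exactly when the policy is stable.

Parts (ii) and (iii) concern the weighted processes studied here, not all estimators. In particular, our results do not subsume the variance-stabilized methods for finite-dimensional targets under unstable policies. For such policies we prove only (5).

## 4. Example: Misspecified Quantile Bandits

Let $X\in\mathbb R^d$ and let $\mathcal U\subset(0,1)$ be compact. The linear quantile regression curve $\theta^*\in\Theta=\ell^\infty(\mathcal U)^d$ has scores

$$
g_{\theta,(u,j)}(x,y)=x_j\big(1\{y\le x^\top\theta(u)\}-u\big).
$$

The linear model may be wrong. Assume that $\mathbb E\|X\|^2<\infty$ and that the conditional density $p(y\mid x)$ is bounded and uniformly continuous in $y$, uniformly in $x$. Assume also that the matrices $J(u)=\mathbb E[p(X^\top\theta^*(u)\mid X)XX^\top]$ are uniformly positive definite.

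The scores are differences of members of two VC classes with envelope $\|x\|$, so they are Donsker. Dominated convergence gives mean-square continuity and the derivative $(Jb)(u)=J(u)b(u)$. At each $u$, the population score is the gradient of a convex function. Its component along any ray from $\theta^*(u)$ is therefore nondecreasing, which extends local separation to global separation. Assumptions 3.3 and 3.4 follow.

Now take a two-armed greedy policy that plays the other arm with probability $\epsilon_t=1/(2t)$. Suppose that the region $D_t$ where it prefers $a$ satisfies $P_X(D_t\triangle D)\to_p0$ for a fixed set $D$. Then Assumption 3.1 holds with $\rho=1_{D^c}$. Theorem 3.5(b) gives a Gaussian limit for the whole curve at rate $\sqrt{\log T}$, using $O(\log T)$ exploratory rounds in expectation.

# A. Proofs of Main Results

Put $\mathbb U_T=\sqrt n(Q_T-P_X)$ and $\tilde{\mathbb U}_T=\sqrt n(\tilde Q_T-P_X)$. With independent fair signs $\sigma_j$, define

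$$
R_k(\mathcal F)=k^{-1/2}\,\mathbb E\sup_{h\in\mathcal F}\Big|\sum_{j=1}^k\sigma_jh(Z_j)\Big|,\qquad \mathcal F_\eta=\{h-h':h,h'\in\mathcal F,\ \|h-h'\|_2<\eta\}.
$$

We call linear processes $S_T$ *equicontinuous on $\mathcal F$* if $\|S_T\|_{\mathcal F}=O_p(1)$ and, for all $u>0$,

$$
\lim_{\eta\downarrow0}\limsup_T\Pr(\|S_T\|_{\mathcal F_\eta}>u)=0.
$$

We use the following published results.

**(F1)** A class with bounded means is Donsker if and only if it is totally bounded in $L_2(P)$ and its i.i.d. empirical process is equicontinuous. In that case $\limsup_kR_k(\mathcal F)<\infty$ and $\lim_{\eta\downarrow0}\limsup_kR_k(\mathcal F_\eta)=0$ (VW, Section 2.1 and Corollary 2.3.12; Ledoux & Talagrand, 1991, Theorem 14.6).

**(F2)** Equicontinuity on a totally bounded class implies asymptotic tightness. Together with convergence of the marginals, it implies weak convergence. Conversely, convergence to a tight Gaussian $\mathbb G$ implies total boundedness and asymptotic equicontinuity for the semimetric $\{\mathbb E(\mathbb Gh-\mathbb Gh')^2\}^{1/2}$ (VW, Theorems 1.5.4 and 1.5.7, Example 1.5.10).

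**(F3)** The expected supremum of a centered sum of independent processes is at most twice that of the uncentered sum with random signs. Also, $R_k(u\mathcal F)\le\|u\|_\infty R_k(\mathcal F)$ for bounded $u$ (VW, Lemma 2.3.6; Ledoux & Talagrand, 1991, Theorem 4.4).

**(F4)** If a martingale difference array satisfies Lindeberg's condition and its summed conditional variances converge in probability to a constant $v$, its row sums converge to $N(0,v)$ (Hall & Heyde, 1980, Corollary 3.1 and the following remarks).

**(F5)** A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope (van der Vaart & Wellner, 2000, Theorem 3).

## A.1. Proof of Theorem 3.5

In case (a),

$$
\sqrt n(G_T-G)(\theta)_i=\mathbb G_Tg_{\theta,i}+\lambda_T(\tilde{\mathbb U}_T-\mathbb G_T)g^f_{\theta,i}.
$$

By Lemma B.1 and (F1), each of the three processes on the right is equicontinuous on its class.

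In case (b), Lemma B.3 with $M\equiv1$ gives

$$
\sqrt n(G_T-G)(\theta)_i=L_Tg_{\theta,i}+o_p(1)
$$

uniformly in $(\theta,i)$, with $L_T$ equicontinuous.

In both cases, the mean-square continuity in Assumption 3.4 now gives the hypotheses of Lemma B.4. This proves existence and (5), without using stability.

By (F2), $\sqrt nG_T(\theta^*)$ is asymptotically tight in $\ell^\infty(\mathcal I)$. It remains to identify its marginals under Assumption 3.1. In case (a), a finite combination of its coordinates equals

$$
\mathbb G_T(h-h^f)+\tilde{\mathbb U}_Th^f+o_p(1).
$$

This tends to $N(0,v_{\rm PP})$ by Lemma B.2. In case (b), Lemma B.3 shows that the combination equals

$$
\mathbb G_T(h-\Pi h)+\mathbb U_T\Pi h+o_p(1).
$$

The function $h-\Pi h$ has mean zero and is uncorrelated with $\Pi h$, so Lemma B.2 gives the limit $N(0,v_{\rm cal})$.

Hence $\sqrt nG_T(\theta^*)\rightsquigarrow\mathbb Z$. The result follows from (5), continuity of $J^{-1}$ and symmetry of $\mathbb Z$. ∎

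## A.2. Proof of Theorem 3.6

Apply Lemma B.1(i) to $\mathcal F$ and to $\mathcal F_\eta$. Since $n\to\infty$, (F1) shows that $\mathbb G_T$ is equicontinuous on $\mathcal F$. Lemma B.2 with $u=0$ and the Cramér–Wold device give the marginals. Conclude by (F2). ∎

## A.3. Proof of Corollary 3.7

Put $D=\Pi h-h^f$. Since $\rho D$ is $\mathcal S$-measurable, it is orthogonal to $h-\Pi h$. Also $P(h-h^f)=PD$. Therefore

$$
v_{\rm PP}=P[\rho(h-\Pi h)^2]+P[(\rho-\epsilon_\infty)D^2]+\epsilon_\infty\operatorname{Var}(D)+r\operatorname{Var}(h^f).
$$

Since $n/T\to\epsilon_\infty$, we have $s=\epsilon_\infty r/(\epsilon_\infty+r)$, with $s=0$ if the denominator vanishes. Completing the square gives

$$
\epsilon_\infty\operatorname{Var}(D)+r\operatorname{Var}(h^f)=s\operatorname{Var}(\Pi h)+(\epsilon_\infty+r)\operatorname{Var}\Big(h^f-\frac{\epsilon_\infty}{\epsilon_\infty+r}\Pi h\Big).
$$

Finally, $\rho_T\ge\epsilon_\infty$ implies $\rho\ge\epsilon_\infty$ almost everywhere. ∎

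## A.4. Proof of Theorem 3.8

**Part (i).** Let $Y(a)$ be Bernoulli with mean $1/3$ or $2/3$, independent of the context and the other rewards. By Borel–Cantelli, action $a$ is played finitely often almost surely. Each finite pattern of its rewards has positive probability under both means. The two laws of the entire observed record are therefore mutually absolutely continuous. An estimator that converges in probability to $1/3$ under the first law does so under the second as well.

**Part (ii).** The plan is to recover the realized variance from the terminal values of many orthogonal martingales.

*Step 1: extension to the closed span.* Let $S_T=\mathbb G_T$ for the first claim. For the second, let $S_T=L_T$, as in Lemma B.3 with $M\equiv1$. In both cases $S_Th$ has a Gaussian limit for every $h$ in the span of a rich set. For the second claim, this follows from (5) and Lemma B.3.

Both processes are linear and satisfy $\mathbb E(S_Th)^2\le9Ph^2$. Weak limits of Gaussian laws are Gaussian, so $L_2$ approximation extends the convergence to the closed span. If $\mathbb E[h\mid X]=0$, then $\Pi_Th=0$ and $L_Th=\mathbb G_Th$. Thus $\mathbb G_Th$ has a Gaussian limit for every such $h$.

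*Step 2: orthogonal martingales.* Let $U$ be the conditional distribution function of $Y(a)$ given $X$, evaluated at $Y(a)$. It is uniform and independent of $X$. Its binary digits define independent fair signs $e_1(Z),e_2(Z),\dots$.

Fix a measurable set $B$ of contexts, and put

$$
h_j=1_Be_j,\qquad b_t=\frac{w_t1_B(X_t)}{\sqrt n},\qquad W_{t,j}=\sum_{l\le t}b_le_j(Z_l),\qquad \nu_T=\sum_{t\le T}b_t^2.
$$

Then $W_{T,j}=\mathbb G_Th_j$. Given $(\mathcal H_{t-1},X_t,w_t)$, the signs $e_j(Z_t)$ remain independent and fair. Hence

$$
\mathbb EW_{T,j}=0,\qquad \mathbb E[W_{T,j}W_{T,j'}]=1\{j=j'\}\,\mathbb E\nu_T,\qquad \mathbb E\nu_T\le1.
$$

By Step 1 and the uniform integrability in Lemma B.1, the limit $\nu(B)=\lim_T\mathbb E\nu_T$ exists, and for each $m$,

$$
(W_{T,1},\dots,W_{T,m})\rightsquigarrow N(0,\nu(B)I_m). \tag{6}
$$

*Step 3: the realized variance has a constant limit.* Expanding the squares gives

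$$
\frac1m\sum_{j\le m}W_{T,j}^2-\nu_T=\frac2m\sum_{j\le m}\sum_{t\le T}W_{t-1,j}\,b_te_j(Z_t).
$$

The summands are orthogonal. Each has second moment at most $\epsilon_t/n$, because $\mathbb E[b_t^2\mid\mathcal H_{t-1}]\le\epsilon_t/n$ and $\mathbb EW_{t-1,j}^2\le1$. The right side thus has second moment at most $4/m$. Combining this with (6) and uniform integrability,

$$
\limsup_T\mathbb E|\nu_T-\nu(B)|\le\frac2{\sqrt m}+\mathbb E\Big|\frac{\chi_m^2}{m}-1\Big|\le\frac{2+\sqrt2}{\sqrt m}.
$$

Since $m$ is arbitrary, $\nu_T\to_p\nu(B)$.

By (3), $\nu_T-\int_B\rho_T\,dP_X$ is a martingale sum with variance at most $n^{-2}\sum_t\mathbb Ew_t^4\le1/n$. Hence $\int_B\rho_T\,dP_X\to_p\nu(B)$. The set function $\nu$ is finitely additive and satisfies $0\le\nu\le P_X$. It is therefore a measure with a density $\rho$, which proves Assumption 3.1.

**Part (iii).** Write $\epsilon_t\equiv\epsilon$, and let $\mathbb G$ be the limit. Lemma B.1(ii) and $\rho_T\ge\epsilon$ give

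$$
\epsilon\operatorname{Var}(h-h')\le\mathbb E(\mathbb Gh-\mathbb Gh')^2\le P(h-h')^2 .
$$

By (F2), the first inequality and boundedness of the means make $\mathcal F$ totally bounded in $L_2(P)$. The second makes $\mathbb G_T$ equicontinuous on $\mathcal F$.

Let $P_T^{\circ}$ be the empirical measure of all of $Z_1,\dots,Z_T$, observed or not. Future pairs are independent of $\mathcal H_t$. Consequently, the variables $w_t-\epsilon$ remain martingale differences given $Z_{1:T}$, with variances at most $\epsilon$. Thus

$$
\sqrt n(P_T-P_T^\circ)h=n^{-1/2}\sum_t(w_t-\epsilon)h(Z_t)
$$

has conditional mean zero and conditional variance at most $P_T^\circ h^2$.

Fix a class $\mathcal K$ and $u>0$. Condition on a value of $Z_{1:T}$ for which $\sup_{\mathcal K}P_T^\circ h^2\le u^2/2$ and some $h\in\mathcal K$ has $\sqrt n|(P_T^\circ-P)h|>2u$. By Chebyshev's inequality, that $h$ has $|\mathbb G_Th|>u$ with conditional probability at least $1/2$. Therefore

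$$
\Pr\big(\sqrt n\|P_T^\circ-P\|_{\mathcal K}>2u\big)\le2\Pr\big(\|\mathbb G_T\|_{\mathcal K}>u\big)+\Pr\Big(\sup_{h\in\mathcal K}P_T^\circ h^2>\frac{u^2}2\Big). \tag{7}
$$

First take $\mathcal K=\mathcal F$ and $u$ large. The envelope condition gives $\|P_T^\circ-P\|_{\mathcal F}=O_p(n^{-1/2})$, so $\mathcal F$ is Glivenko–Cantelli. By (F5), so is $\{(h-h')^2:h,h'\in\mathcal F\}$.

Next take $\mathcal K=\mathcal F_\eta$ with $\eta<u/2$. The last term of (7) now tends to zero, so $\sqrt n(P_T^\circ-P)$ is equicontinuous. Since $n=\epsilon T$, (F1) shows that $\mathcal F$ is Donsker. ∎

# B. Lemmas

**Lemma B.1** (Bounds for Every Policy). *Let $n\ge1$ and $\bar\epsilon_T=n^{-1}\sum_t\epsilon_t^2$.*

*(i) For every class $\mathcal F$, $\mathbb E\|\mathbb G_T\|_{\mathcal F}\le6R_{\lceil n\rceil}(\mathcal F)$.*

*(ii) For $h\in L_2(P)$, $\mathbb G_Th$ is a martingale sum whose conditional variances add to $\int\rho_Th^2dP-\bar\epsilon_T(Ph)^2\le Ph^2$. The variables $(\mathbb G_Th)^2$ are uniformly integrable.*

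*Proof.* Put $a_k=\sqrt kR_k(\mathcal F)$ and $a_0=0$. This sequence is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. With $\ell=\lceil n\rceil$, it follows that $a_k\le(1+k/\ell)a_\ell$.

Let $K=\sum_t\delta_t$, so that $\mathbb EK=n$. Proposition 2.1 and (F3) give

$$
\sqrt n\,\mathbb E\|\mathbb G_T\|_{\mathcal F}\le\mathbb E\sup_{h\in\mathcal F}\Big|\sum_t\{\delta_th(Z_t)-\epsilon_tPh\}\Big|\le2\mathbb Ea_K\le4a_\ell .
$$

Since $\ell\le2n$, part (i) follows.

The martingale property and the variance formula follow from (3). For bounded $h$, the increments are at most $2\|h\|_\infty$ in absolute value, and their conditional variances add to at most $\|h\|_\infty^2$. Rosenthal's inequality (Hall & Heyde, 1980, Theorem 2.12) then bounds $\mathbb E(\mathbb G_Th)^4$ uniformly in $T$. A general $h$ is a bounded function plus a remainder of arbitrarily small $L_2$ norm. Applying the variance bound to the remainder gives uniform integrability. ∎

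**Lemma B.2** (Marginal Limits). *Let Assumptions 3.1 and 3.2 hold, and let $h\in L_2(P)$ and $u\in L_2(P_X)$. If $n/N\to r<\infty$, then*

$$
\mathbb G_Th+\tilde{\mathbb U}_Tu\rightsquigarrow N\big(0,\Gamma(h)+r\operatorname{Var}u\big).
$$

*If $n/(N+T)\to s$, then*

$$
\mathbb G_Th+\mathbb U_Tu\rightsquigarrow N\big(0,\Gamma(h)+s\operatorname{Var}u+2s\operatorname{Cov}(h,u)\big).
$$

*No condition on $N$ is needed when $u=0$.*

*Proof.* We may assume $Pu=0$. For the second claim, put $c_T=\sqrt n/(N+T)$. List first the $N$ terms $c_Tu(\tilde X_j)$ with their natural filtration. Follow them by the $T$ terms

$$
n^{-1/2}\{w_th(Z_t)-\epsilon_tPh\}+c_Tu(X_t),
$$

with filtration $(\mathcal H_t)$. This is a martingale difference array. By (3), its conditional variances add to

$$
\int\rho_Th^2dP-\bar\epsilon_T(Ph)^2+\frac n{N+T}\big\{\operatorname{Var}u+2\operatorname{Cov}(h,u)\big\}.
$$

Since $0\le\rho_T\le1$, Assumption 3.1 extends from indicators to all integrable functions of $X$, including $\mathbb E[h^2\mid X]$. Also $\bar\epsilon_T\to\epsilon_\infty$, because $n\to\infty$. The sum thus converges in probability to the stated variance.

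For Lindeberg's condition, $0\le w_t\le1$ and (3) give, for each $\eta>0$,

$$
\frac1n\sum_t\mathbb E\big[w_t^2h(Z_t)^21\{w_t|h(Z_t)|>\eta\sqrt n\}\big]\le P\big[h^21\{|h|>\eta\sqrt n\}\big]\to0 .
$$

The centering constants tend to zero uniformly. The terms involving $u$ satisfy the condition because $c_T\to0$ and $(N+T)c_T^2\le1$. Lindeberg's condition is preserved under finite sums, so (F4) applies.

For the first claim, take $c_T=\sqrt n/N$ and omit $c_Tu(X_t)$ from the last $T$ terms. The same calculation applies, with no cross term. ∎

The next lemma allows multipliers, for use in Appendix C. Attach to every round and every unlabeled context an independent copy of a mark $M\in[0,2]$ with mean one. Treat it as an extra context coordinate that the policy, strata and scores ignore. Define $P_T^{{\rm cal},M}$ by replacing $P_T$ and $Q_T$ with $P_T(M\,\cdot)$ and $Q_T(M\,\cdot)$.

**Lemma B.3** (Linearization of the Calibrated Measure). *Let Assumption 3.2 and (4) hold. Define*

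$$
\Pi_Th=\sum_{C\in\mathcal C_T}\frac{P(1_Ch)}{P1_C+\tau_T}1_C,\qquad L_T^Mh=\mathbb G_T\{M(h-\Pi_Th)\}+\mathbb U_T(M\Pi_Th).
$$

*For every policy and every Donsker class $\mathcal F$, the process $L_T^M$ is equicontinuous on $\mathcal F$, and*

$$
\big\|\sqrt n(P_T^{{\rm cal},M}-P)-L_T^M\big\|_{\mathcal F}\to_p0.
$$

*For fixed $h\in L_2(P)$, replacing $\Pi_T$ by $\Pi$ changes $L_T^Mh$ by $o_p(1)$. When $M\equiv1$, we write $L_T$, and $\mathbb E(L_Th)^2\le9Ph^2$.*

*Proof.* Write $\tau=\tau_T$ and $p_C=P1_C$. Then $\Pi_Th=u_T\,\mathbb E[h\mid\mathcal C_T]$, where $u_T=p_C/(p_C+\tau)\in[0,1]$ on $C$.

*Equicontinuity.* Conditional Jensen and (F3) give $R_k(\Pi_T\mathcal K)\le R_k(\mathcal K)$ for every class $\mathcal K$. The $N+T$ contexts are i.i.d., and $n\le N+T$. Lemma B.1 and (F3) therefore yield

$$
\mathbb E\|L_T^M\|_{\mathcal K}\le24R_{\lceil n\rceil}(\mathcal K)+4R_{N+T}(\mathcal K).
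$$

Take $\mathcal K=\mathcal F$ and $\mathcal K=\mathcal F_\eta$, and apply (F1).

*Fixed functions.* Both $\mathbb G_T$ and $\mathbb U_T$ send a function to a random variable of no larger $L_2$ norm, and $\Pi_T$ is an $L_2$ contraction. This gives the bound $9Ph^2$. Moreover, $P(1-u_T)\le|\mathcal C_T|\tau\to0$, and $\mathbb E[h\mid\mathcal C_T]\to\Pi h$ in $L_2$ by martingale convergence. Hence $\Pi_Th\to\Pi h$ in $L_2$, which justifies the replacement.

*Remainder.* Put $\hat p_C=P_T(M1_C)$ and $d_C=Q_T(M1_C)-\hat p_C$. The definitions give the identity

$$
\sqrt n(P_T^{{\rm cal},M}-P)h-L_T^Mh=\sqrt n\sum_Cd_C\Big\{\frac{P_T(M1_Ch)}{\hat p_C+\tau}-\frac{P(1_Ch)}{p_C+\tau}\Big\}.
$$

Its supremum in absolute value over $\mathcal F$ is at most

$$
\frac{\|d\|_2}{\tau}\sum_C\|\mathbb G_T\|_{M1_C\mathcal F}+\frac{\sqrt n}{\tau^2}\,\|d\|_2\,\|\hat p-p\|_2\,\sup_{h\in\mathcal F}P|h|, \tag{8}
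$$

where the vector norms are Euclidean.

Both $\hat p_C$ and $Q_T(M1_C)$ have mean $p_C$ and variance at most $4p_C/n$. Thus $\|d\|_2$ and $\|\hat p-p\|_2$ are $O_p(n^{-1/2})$. Lemma B.1 and (F3) give $\mathbb E\|\mathbb G_T\|_{M1_C\mathcal F}\le12R_{\lceil n\rceil}(\mathcal F)=O(1)$, uniformly in $C$. So (8) is

$$
O_p\Big(\frac{|\mathcal C_T|\tau+1}{\tau^2\sqrt n}\Big)=o_p(1)
$$

by (4). ∎

The last lemma is the classical Z-estimation argument (VW, Theorem 3.3.1). Its existence step is the one used by Sargent et al. (2026a).

**Lemma B.4** (Existence and Expansion of Roots). *Let Assumption 3.3 hold, let $n\to\infty$, and put $\Delta_T=\sqrt n(G_T-G)$. Suppose that $\sup_\Theta\|\Delta_T\|=O_p(1)$ and that, for every $\eta_T\to0$,*

$$
\sup_{\|\theta-\theta^*\|\le\eta_T}\|\Delta_T(\theta)-\Delta_T(\theta^*)\|\to_p0.
$$

*Then approximate roots exist, and all of them satisfy (5).*

*Proof.* For any random $\theta_T\in\Theta$ with $\|\theta_T-\theta^*\|=O_p(n^{-1/2})$, the hypotheses and differentiability give

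$$
G_T(\theta_T)=G_T(\theta^*)+J(\theta_T-\theta^*)+o_p(n^{-1/2}). \tag{9}
$$

The point $\theta^*-J^{-1}G_T(\theta^*)$ lies in $\Theta$ with probability tending to one. By (9), $G_T$ is $o_p(n^{-1/2})$ there. Any point minimizing $\|G_T\|$ to within $1/n$ is therefore an approximate root.

Every approximate root has $\|G(\hat\theta)\|=O_p(n^{-1/2})$, so separation makes it consistent. Near $\theta^*$ we have $\|G(\theta)\|\ge\|\theta-\theta^*\|/(2\|J^{-1}\|)$. Hence $\|\hat\theta-\theta^*\|=O_p(n^{-1/2})$, and (9) gives (5). ∎

# C. Bootstrap Confidence Bands

We use the classical half-sampling bootstrap and state its validity through joint convergence, as in Bücher & Kojadinovic (2019). For $b=1,\dots,m$, give every round and every unlabeled context an independent mark $M^{(b)}$, uniform on $\{0,2\}$. Let $\hat\theta^{(b)}$ be an approximate root of $P_T^{{\rm cal},M^{(b)}}g_\theta$. The policy is not rerun.

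**Theorem C.1.** *In case (b) of Theorem 3.5, under Assumption 3.1 and for fixed $m$,*

$$
\sqrt n\big(\hat\theta-\theta^*,\ \hat\theta^{(1)}-\hat\theta,\ \dots,\ \hat\theta^{(m)}-\hat\theta\big)
$$

*converges weakly to $m+1$ independent copies of $J^{-1}\mathbb Z$. Suppose that $\|J^{-1}\mathbb Z\|$ has a continuous law, and let $\hat q_j$ be the $j$th smallest of the distances $\|\hat\theta^{(b)}-\hat\theta\|$. Then*

$$
\Pr\big(\|\hat\theta-\theta^*\|\le\hat q_j\big)\to\frac j{m+1}.
$$

*Proof.* By Lemmas B.3 and B.4,

$$
\sqrt n(\hat\theta^{(b)}-\theta^*)=-J^{-1}L_T^{M^{(b)}}g_{\theta^*}+o_p(1),
$$

and these processes are asymptotically tight. It remains to find the joint marginals of $L_T$ and the differences $L_T^{M^{(b)}}-L_T$.

Put $\sigma^{(0)}=1$ and $\sigma^{(b)}=M^{(b)}-1$. These variables are orthonormal and independent of $Z$. Up to $o_p(1)$, any finite linear combination of the marginals equals

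$$
\mathbb G_T\Big\{\sum_{b=0}^m\sigma^{(b)}(h_b-\Pi h_b)\Big\}+\mathbb U_T\Big\{\sum_{b=0}^m\sigma^{(b)}\Pi h_b\Big\},
$$

where each $h_b$ is a combination of scores at $\theta^*$, so that $Ph_b=0$.

The marked experiment is stable with the same $\rho$, because the policy ignores the marks. The two functions in braces have mean zero and are uncorrelated. Lemma B.2 therefore gives a normal limit with variance

$$
\sum_{b=0}^m\Big\{P\big[\rho(h_b-\Pi h_b)^2\big]+s\operatorname{Var}(\Pi h_b)\Big\}.
$$

This is the variance of the same combination of independent copies of $\mathbb Z$, which proves joint convergence. The $m+1$ limiting norms are i.i.d. with a continuous law, so the rank of the first is uniform on $\{1,\dots,m+1\}$. The coverage statement follows. ∎
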